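# Cost Minimization in Multi-Path Communication with a Nearly Exact Maximum Delay

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the routing of a stream of rate R from one sender to one receiver at minimum cost, under a bound D on the delay of every flow-carrying path. Link costs and delays are non-decreasing convex functions of the traffic. For feasible instances, Liu, Zeng, Chen, and Liu obtain a cost no worse than the optimal and a maximum delay of (1+η)D, but they keep only a fraction η/(1+η) of the throughput. We give a polynomial-time algorithm with the same cost and delay guarantees that keeps a larger fraction for every η > 0. As η → 0 the fraction is Ω(1/log(1/η)), an exponential improvement. For a 1% delay violation, the guaranteed throughput rises from under 1% to over 26%. We also show that the logarithm is necessary for small η, unless P = NP: (i) no polynomial-time algorithm improves our fraction by more than a factor O(log log(1/η)), even if cost is ignored, and (ii) if the cost per unit of traffic must be within a fixed factor κ > 1 of the optimal, the best achievable fraction is Θ(1/log(1/η)).**

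## I. Introduction

A sender that splits a stream over several paths has to balance cost, throughput, and the delay of the slowest path in use. Liu, Zeng, Chen, and Liu [1] formulated this task for traffic-dependent links, motivated by the offloading of IoT workloads to edge servers. They showed that deciding feasibility is already NP-complete, so an efficient algorithm has to relax some constraint.

In real-time applications such as closed-loop control, the deadline is often the hardest constraint to relax. A sensor can lower its sampling rate, but late samples are useless. We therefore ask how much throughput can be guaranteed when the deadline may be exceeded only by a factor 1+η, with η small.

**Existing results.** The closest result is the main theorem of [1] (Thm. 4 there), which builds on a rate-deletion technique from [2]. For every feasible instance and every ε ∈ (0,1), it gives a cost no worse than the optimal, throughput (1−ε)R, and maximum delay D/ε. Setting 1/ε = 1+η leaves a throughput of ηR/(1+η). We know of no better published guarantee that is independent of the instance.

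The same trade-off appears in [3] for several unicasts with constant link delays, together with a variant that meets the deadlines but has a problem-dependent throughput. Correa *et al.* [4] keep the full throughput, with delay ratios that depend on the delay functions. Other studies treat particular delay functions without a cost objective: Bonami *et al.* [5] consider proportional delays, and Ben-Ameur *et al.* [6] consider concurrent flows with M/M/1 delays.

TABLE I. Guaranteed fraction of R, at cost no worse than the optimal and maximum delay (1+η)D.

| η | 1 | 0.1 | 0.01 | 0.001 | η → 0 |
|---|---|---|---|---|---|
| [1, Thm. 4] | 50% | 9.1% | 0.99% | 0.1% | η |
| Our Thm. 2 (as δ → 0) | 75% | 41.3% | 26.8% | 19.6% | (1+ln 2)/ln(1/η) |

**Contributions.** Our results concern feasible instances of the model of [1].

▷ We design an algorithm that improves the throughput of [1, Thm. 4] at every delay ratio, and exponentially as the ratio tends to 1 (Thm. 2, Tab. I).

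▷ For any fixed κ > 1, the algorithm can also keep the cost *per unit of traffic* within a factor κ of the optimal, still with throughput Ω(R/log(1/η)) for small η (Thm. 3).

▷ Unless P = NP, as η → 0 the first guarantee is optimal up to a factor O(log log(1/η)), and the second up to a constant factor (Thm. 1).

▷ With no delay violation at all, it is NP-hard to guarantee throughput R/|E|^c for some constant c > 0, where E is the set of links (Thm. 1). However, throughput R/(2+2 ln 2D) is achievable if delays are strictly increasing and D and the zero-load delays are integers (Cor. 1).

## II. Problem Definition

The network is a directed graph $G=(V,E)$ with a sender $s$ and a receiver $t$. Each link $e$ has a delay function $d_e$ and a cost function $c_e$. As in [1], both are non-negative, non-decreasing, differentiable, and convex, and $c_e(x)>0$ for $x>0$. A delay may be $+\infty$ from some positive capacity on, as in the M/M/1 model. We assume that the functions can be evaluated exactly in polynomial time at rational points, where their finite values are rational.

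Let $\mathcal P$ be the set of simple $s$–$t$ paths. A flow $f$ assigns a rate $x^p\ge0$ to each $p\in\mathcal P$. Its link loads are $x_e=\sum_{p\ni e}x^p$, and its throughput is $|f|=\sum_p x^p$. A path has delay $d^p(f)=\sum_{e\in p}d_e(x_e)$ and cost $c^p(f)=\sum_{e\in p}c_e(x_e)$. The total cost and the maximum delay are

$$\mathcal C(f)=\sum_e x_ec_e(x_e),\qquad \mathcal M(f)=\max_{p:\,x^p>0}d^p(f).$$

Given $R>0$ and $D>0$, the problem of [1] is

$$(\mathsf{DTC}):\qquad \min\ \mathcal C(f)\quad\text{s.t.}\quad \mathcal M(f)\le D,\quad |f|=R.$$

For a feasible instance, we fix an optimal solution $f_*$, with path rates $x_*^p$, link loads $x_e^*$, and cost $\mathsf{OPT}>0$.

Our first theorem limits what any efficient algorithm can achieve near the deadline.

**Theorem 1:** There are absolute constants $c_1,c_2,\eta_0>0$ with the following property. Fix $\eta\in(0,\eta_0]$ and $\kappa\ge1$, and assume P ≠ NP. For each of the guarantees below, no polynomial-time algorithm meets it on all feasible instances of DTC:

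(i) $\mathcal M(f)\le(1+\eta)D$ and $|f|\ge c_1R\,\dfrac{\ln\ln(1/\eta)}{\ln(1/\eta)}$;

(ii) $\mathcal M(f)\le(1+\eta)D$, $\ \dfrac{\mathcal C(f)}{|f|}\le\kappa\,\dfrac{\mathsf{OPT}}{R}$, and $|f|\ge c_1R\,\dfrac{\ln(2\kappa)}{\ln(1/\eta)}$;

(iii) $\mathcal M(f)\le D$ and $|f|\ge R/|E|^{c_2}$.

*Proof:* See Appendix B. ∎

## III. Limitation of the Existing Solution

The algorithm of [1] minimizes cost subject to an *average* delay of at most $D$, and then deletes the slowest traffic. Its guarantee cannot be improved by a better analysis.

To see this, take $\eta'>\eta$ and two disjoint paths. One has constant delay 0 and cost 2, and the other has constant delay $(1+\eta')D$ and cost 1. The instance is feasible. The average-delay optimum sends only $\eta'R/(1+\eta')$ on the fast path, and all the other traffic must be deleted to reach delay $(1+\eta)D$.

Averaging thus ignores how much congestion each path can tolerate. We keep track of this tolerance through the *congestion delay* of a link and the *slack* of a path:

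$$g_e(x)=d_e(x)-d_e(0),\qquad \sigma^p=D-\sum_{e\in p}d_e(0).$$

Convexity gives

$$g_e(x)\le (x/y)\,g_e(y)\qquad\text{for }0<x\le y, \tag{1}$$

and every flow-carrying path of $f_*$ satisfies

$$0\le\sum_{e\in p}g_e(x_e^*)\le\sigma^p\le D. \tag{2}$$

Under the relaxed deadline, such a path tolerates a congestion delay of $\sigma^p+\eta D$. This quantity lies in $[\eta D,(1+\eta)D]$, an interval with only logarithmically many scales. We will serve one scale well and choose the best scale.

## IV. An Approximation Algorithm

For a scale $\theta>0$, give each path the reward

$$h_\theta^p=\min\{\theta,\ \sigma^p+\eta D\}.$$

We admit traffic to a path as long as its congestion delay is below its reward. This is an equilibrium with elastic demand, and we compute it with the potential of Beckmann *et al.* [7], under a cost budget.

To obtain a linear program, fix an accuracy $\xi$ such that $1/\xi\ge2$ is an integer. Put $\Delta=\xi^2R/|E|$, and let $\hat x$ denote $x$ rounded up to a multiple of $\Delta$. Define $\Gamma_e(x)=\int_0^x g_e(\hat z)\,dz$. Let $\hat C_e$ interpolate the convex function $xc_e(x)$ linearly between multiples of $\Delta$. Both $\Gamma_e$ and $\hat C_e$ are convex, non-decreasing, and piecewise linear, and

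$$xc_e(x)\le\hat C_e(x)\le xc_e(\hat x). \tag{3}$$

For a budget $B$, consider

$$\mathsf{LP}(\theta,B):\quad\max\ \Phi(f)=\sum_p h_\theta^px^p-\sum_e\Gamma_e(x_e)\quad\text{s.t.}\quad |f|\le R,\quad \sum_e\hat C_e(x_e)\le B.$$

**Lemma 1:** In time polynomial in the input size and $1/\xi$, we can find a feasible solution $f$ of $\mathsf{LP}(\theta,B)$ whose value is within $2\xi^2\theta R$ of the optimum, and which satisfies

$$\mathcal C(f)\le B,\qquad\mathcal M(f)\le(1+\eta)D.$$

*Proof:* See Appendix A. ∎

Algorithm 1 tries a geometric grid of scales and budgets. It uses

$$C_{\rm lo}=\min_e\frac R{|E|}\,c_e\Big(\frac R{|E|}\Big),\qquad C_{\rm hi}=\sum_eR\,c_e(R).$$

Some link of $f_*$ carries at least $R/|E|$ and none carries more than $R$, so $C_{\rm lo}\le\mathsf{OPT}\le C_{\rm hi}$.

**Algorithm 1** (input: an instance, η, a target rate R′ > 0, and ξ)

```
1: Θ = {ηD(1+ξ)^i : i = 0,1,...}, up to the first value ≥ (1+η)D
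2: 𝓑 = {ξ·C_lo·(1+ξ)^j : j = 0,1,...}, up to the first value ≥ 2·C_hi
3: for each θ ∈ Θ and B ∈ 𝓑 do
4:     compute f for LP(θ,B) by Lem. 1
5:     record f/(1+ξ) as a candidate
6: discard the candidates with throughput below R′
7: scale each remaining candidate down to throughput R′
8: return the cheapest one
```

The running time is polynomial in $1/\xi$ and the input size, which includes the encoding of $\eta$. Scaling a flow by $a\le1$ increases no delay and multiplies its cost by at most $a$. In particular, the output has maximum delay at most $(1+\eta)D$.

To bound the throughput, we compare the candidates with thinned copies of $f_*$. Call weights $w^p\in[0,1]$ on the flow-carrying paths of $f_*$ *admissible for $\theta$* if $w^p\sigma^p\le2\theta$ for all these paths. Define

$$U(\theta,w)=\frac1\theta\sum_px_*^p\Big(w^ph_\theta^p-\frac{(w^p)^2\sigma^p}4\Big),\qquad Y(w)=\sum_pw^px_*^p\,c^p(f_*).$$

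Thinning reduces the reward linearly, but it reduces the congestion term quadratically. Hence paths with slack well above $\theta$ still contribute.

**Lemma 2:** Let $\theta\in[\eta D,(1+\eta)D]$, and let $w$ be admissible for $\theta$. Let $B\in[\xi\,\mathsf{OPT},2\,\mathsf{OPT}]$ satisfy $B\ge Y(w)$. Then some candidate in Line 5 has cost at most $B$ and throughput at least $U(\theta,w)-8\xi R$.

*Proof:* See Appendix A. ∎

We can now prove our main result. Let

$$\rho(\eta)=\max\Big\{\frac{1+\ln2}{1+\ln2+\ln(1+1/\eta)},\ \ 1-\frac1{4\eta}\Big\}.$$

**Theorem 2:** Suppose DTC is feasible, and let $\eta>0$ and $\delta>0$. If $R'\le(\rho(\eta)-\delta)R$ and $\xi\le\delta/8$, then Algorithm 1 returns a flow $f$ with

$$\mathcal C(f)\le\mathsf{OPT},\qquad|f|=R',\qquad\mathcal M(f)\le(1+\eta)D.$$

*Proof:* We always have $Y(w)\le\mathsf{OPT}$. By Lem. 2 with $B=\mathsf{OPT}$, it suffices to find $\theta$ and admissible $w$ with $U(\theta,w)\ge\rho(\eta)R$.

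Choose the time unit so that $\eta D=1$, and put $L=1+1/\eta$. Then $\theta$ ranges over $[1,L]$, and the slacks lie in $[0,L-1]$. Take $w^p=\min\{1,2\theta/\sigma^p\}$, with $w^p=1$ if $\sigma^p=0$. This gives $U(\theta,w)=\sum_px_*^p\,\varphi(\theta,\sigma^p)$, where

$$\varphi(\theta,\sigma)=\begin{cases}\theta/\sigma,&\theta\le\sigma/2,\\ 1-\sigma/(4\theta),&\sigma/2\le\theta\le\sigma+1,\\ (1+3\sigma/4)/\theta,&\theta\ge\sigma+1.\end{cases}$$

Since $\varphi(1,\sigma)\ge1-\sigma/4\ge1-1/(4\eta)$, the choice $\theta=1$ gives the second term of $\rho$.

For the first term, we average over $\theta$. We use mass $\ln2$ at $1$, density $1/\theta$ on $[1,L]$, and mass $1$ at $L$. The total mass is $1+\ln2+\ln L$. It is therefore enough to show that for every $\sigma\in[0,L-1]$,

$$I(\sigma):=\ln2\cdot\varphi(1,\sigma)+\int_1^L\varphi(\theta,\sigma)\frac{d\theta}\theta+\varphi(L,\sigma)\ \ge\ 1+\ln2.$$

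As $L\ge\sigma+1$, we have $\varphi(L,\sigma)=\int_L^\infty\varphi(\theta,\sigma)\,d\theta/\theta$. Integrating piece by piece over $[1,\infty)$ yields

$$I(\sigma)-(1+\ln2)=\begin{cases}\ln(1+\sigma)-(1+\ln2)\,\sigma/4,&\sigma\le2,\\ \ln(1+1/\sigma)-(1-\ln2)/\sigma,&\sigma\ge2.\end{cases}$$

The first expression is concave, zero at $\sigma=0$, and positive at $\sigma=2$. The second is positive because $\ln(1+1/\sigma)\ge1/(\sigma+1)\ge2/(3\sigma)$. ∎

Since $\ln(1+1/\eta)<1/\eta$, we have $\rho(\eta)>\eta/(1+\eta)$ for all $\eta>0$. So with $\delta$ small enough, Thm. 2 strictly improves [1, Thm. 4] at every delay ratio.

When only part of the stream is delivered, it is natural to ask that only the corresponding part of $\mathsf{OPT}$ be paid. The same algorithm nearly achieves this.

**Theorem 3:** Suppose DTC is feasible. Let $\eta>0$, $\gamma\in(0,1]$, and $Z=1+\ln(1+1/\eta)$. If $R'\le\gamma^2R/(3Z)$ and $\xi\le\gamma^3/(192Z)$, then Algorithm 1 returns a flow $f$ with

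$$\frac{\mathcal C(f)}{|f|}\le(1+2\gamma)\frac{\mathsf{OPT}}R,\qquad|f|=R',\qquad\mathcal M(f)\le(1+\eta)D.$$

*Proof:* Put $r^p=\sigma^p+\eta D$. For a scale $\theta$, take $w^p=\gamma\theta/r^p$ if $\theta\le r^p$, and $w^p=0$ otherwise. Then $w^p\sigma^p\le\gamma\theta$, so $w$ is admissible. With $X=\sum_pw^px_*^p$, it also follows that $U(\theta,w)\ge(1-\gamma/4)X$.

Average over $\theta$ with mass $1$ at $\eta D$ and density $1/\theta$ on $[\eta D,(1+\eta)D]$. The total mass is $Z$, and each $w^p$ integrates to exactly $\gamma$. Hence some $\theta$ satisfies

$$\frac XR-\frac{Y(w)}{(1+\gamma)\mathsf{OPT}}\ \ge\ \frac\gamma Z\Big(1-\frac1{1+\gamma}\Big)\ \ge\ \frac{\gamma^2}{2Z}.$$

For this $\theta$, let $B=(1+\gamma)\,\mathsf{OPT}\cdot X/R$. Then $B\ge Y(w)$, $B\in[\xi\,\mathsf{OPT},2\,\mathsf{OPT}]$, and $8\xi R\le\gamma X/12$. Lem. 2 gives a candidate with cost at most $B$ and throughput at least $(1-\gamma/3)X\ge\gamma^2R/(3Z)$. Its cost per unit is at most

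$$\frac{1+\gamma}{1-\gamma/3}\cdot\frac{\mathsf{OPT}}R\le(1+2\gamma)\frac{\mathsf{OPT}}R,$$

and Line 7 does not increase the cost per unit. ∎

Together, Thm. 3 and Thm. 1(ii) show that for every fixed unit-cost factor $\kappa>1$, the best throughput guarantee is $\Theta(R/\log(1/\eta))$ as $\eta\to0$, unless P = NP.

Finally, for integer data the delay violation can be removed.

**Corollary 1:** Suppose DTC is feasible, every $d_e$ is strictly increasing where it is finite, and $D$ and all $d_e(0)$ are integers. Then we can find in polynomial time a flow $f$ with

$$\mathcal C(f)\le\mathsf{OPT},\qquad|f|\ge\frac R{2+2\ln(2D)},\qquad\mathcal M(f)\le D.$$

*Proof:* By (2) and strict monotonicity, each flow-carrying path of $f_*$ has $\sigma^p>0$, and hence $\sigma^p\ge1$. By (1), its delay under $f_*/2$ is at most $D-\sigma^p/2\le D-1/2$. So the instance with rate $R/2$ and deadline $D-1/2$ is feasible, with optimum at most $\mathsf{OPT}$.

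Apply Thm. 2 to this instance with $\eta=1/(2D-1)$ and $\delta=\rho(\eta)/10$. The relaxed deadline equals $D$. The throughput bound follows from

$$0.9\,\rho(\eta)\ge\frac{0.9}{1+0.6\ln(2D)}>\frac1{1+\ln(2D)}.\qquad∎$$

## V. Conclusion and Future Work

For convex traffic-dependent costs and delays, coming within a factor $1+\eta$ of the deadline requires giving up only a logarithmic factor of throughput, with no loss in cost. Unless P = NP, this loss is optimal up to a constant factor as $\eta\to0$, when the cost per unit of traffic must be within a fixed factor $\kappa>1$ of the optimal.

Two questions remain open. When only the total cost is bounded, a factor $O(\log\log(1/\eta))$ separates Thm. 2 from Thm. 1(i). Also, our hardness results concern small $\eta$ and general convex delays. We do not claim optimality for large $\eta$ or for special classes such as M/M/1 delays.

## Appendix

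### A. Analysis of the Algorithm

**Proof of Lem. 1.** We use the ellipsoid method [8] with approximate separation, in the manner of [9]. The separation routine is the rounding method for restricted shortest paths [10].

Introduce variables $z_{e,j}\in[0,\Delta]$ for $1\le j\le R/\Delta$, with constraints $x_e\le\sum_jz_{e,j}$. Charge $z_{e,j}$ at the slopes of $\Gamma_e$ and $\hat C_e$ on their $j$-th pieces, omitting pieces of infinite slope. Both slope sequences are non-negative and non-decreasing, so this linear program is equivalent to $\mathsf{LP}(\theta,B)$.

Its dual has polynomially many variables. Its only exponential family of constraints is

$$\nu+\lambda(p)\ge h_\theta^p\qquad(p\in\mathcal P).$$

Here $\nu\ge0$ is the multiplier of $|f|\le R$, the $\lambda_e\ge0$ are those of the link constraints, and $\lambda(p)=\sum_{e\in p}\lambda_e$.

*Separation.* Check the other constraints directly. Put $\zeta=\xi^2\theta$, and round each $\lambda_e$ up to a multiple of $\zeta/|V|$. For each such multiple $a\le\theta+\zeta$, dynamic programming finds a path of largest slack among those of rounded weight at most $a$. Test the constraints of these paths.

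Suppose some $p$ has $\nu+\lambda(p)<h_\theta^p-\zeta$. Its rounded weight is at most $\lambda(p)+\zeta\le\theta+\zeta$. So some tested path $p'$ has $h_\theta^{p'}\ge h_\theta^p$ and $\lambda(p')\le\lambda(p)+\zeta$, and its constraint is violated. Consequently, if no violation is found, raising $\nu$ by $\zeta$ gives a feasible dual solution. This adds $\zeta R$ to the dual objective.

*Optimization.* For each multiple $\beta$ of $\zeta R$ in $[0,\theta R]$, run the ellipsoid method on the dual constraints together with the constraint that the objective is at most $\beta$. Each run ends in one of two ways. Either it reaches a point where no violation is found, or it produces polynomially many constraints with no common solution.

Let $f$ be an exact optimum of the primal restricted to the paths generated in all runs. Then $0\le\Phi(f)\le\theta R$. Take the least tested $\beta\ge\Phi(f)$. The restricted dual has a solution of value at most $\beta$, so this run ended in the first way. Hence the unrestricted optimum is at most $\beta+\zeta R\le\Phi(f)+2\zeta R$.

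*Cost and delay.* By (3), $\mathcal C(f)\le B$. As in [1, Lem. 3], optimality excludes slow paths. If $x^p>0$, decreasing $x^p$ preserves feasibility. The left derivative of $\Gamma_e$ at $x_e>0$ is $g_e(\hat x_e)$. Therefore

$$\sum_{e\in p}g_e(x_e)\le\sum_{e\in p}g_e(\hat x_e)\le h_\theta^p\le\sigma^p+\eta D,$$

which says that $d^p(f)\le(1+\eta)D$. ∎

**Proof of Lem. 2.** We first show that the flow $f$ given by Lem. 1 for $(\theta,B)$ satisfies

$$|f|\ge U(\theta,w)-6\xi R. \tag{4}$$

This step uses only the admissibility of $w$ and $B\ge Y(w)$. It adapts the comparison of an equilibrium with a second flow from [11], [12].

*A comparison flow.* Set $\tilde w^p=0$ if $p$ contains a link with $x_e^*<\xi R/|E|$, and $\tilde w^p=(1-\xi)w^p$ otherwise. Paths of the first kind carry at most $\xi R$ in $f_*$. Let $f'$ have path rates $\tilde w^px_*^p$ and loads $x_e'$. Whenever $x_e'>0$,

$$\Delta\le\xi x_e^*\qquad\text{and}\qquad x_e'+\Delta\le x_e^*. \tag{5}$$

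By (3) and (5), $\sum_e\hat C_e(x_e')\le\sum_ex_e'c_e(x_e^*)\le Y(w)$. So $f'$ is feasible for $\mathsf{LP}(\theta,B)$.

Write $H(f)=\sum_ph_\theta^px^p$. Since $0\le h_\theta^p\le\theta$ on the paths of $f_*$,

$$H(f')\ge\sum_pw^ph_\theta^px_*^p-2\xi\theta R. \tag{6}$$

*A small step towards $f'$.* The flow $(1-\xi)f+\xi f'$ is also feasible. Let $y_e$ be its loads. If $x_e'\le x_e$, then $\Gamma_e(y_e)\le\Gamma_e(x_e)$. Otherwise $x_e<y_e<x_e'$ and $y_e-x_e=\frac\xi{1-\xi}(x_e'-y_e)$. In this case (1) and (5) give

$$\Gamma_e(y_e)-\Gamma_e(x_e)\le\frac\xi{1-\xi}(x_e'-y_e)\frac{y_e+\Delta}{x_e^*}\,g_e(x_e^*)\le\frac\xi{1-\xi}\Big(\frac{(x_e')^2}{4x_e^*}+\xi x_e'\Big)g_e(x_e^*).$$

By Cauchy–Schwarz, $(x_e')^2/x_e^*\le\sum_{p\ni e}(\tilde w^p)^2x_*^p$. Sum over the links, and use (2), $\tilde w^p\le(1-\xi)w^p$, and admissibility:

$$\sum_e\big(\Gamma_e(y_e)-\Gamma_e(x_e)\big)\le\xi\Big(\sum_px_*^p\frac{(w^p)^2\sigma^p}4+2\xi\theta R\Big). \tag{7}$$

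By Lem. 1, the step increases $\Phi$ by at most $2\xi^2\theta R$. That is,

$$\xi\big(H(f')-H(f)\big)-\sum_e\big(\Gamma_e(y_e)-\Gamma_e(x_e)\big)\le2\xi^2\theta R.$$

With (6) and (7), this gives $H(f)\ge\theta U(\theta,w)-6\xi\theta R$. Since $H(f)\le\theta|f|$, (4) follows.

*Passing to the grid.* We may assume $U(\theta,w)\ge0$, since otherwise the throughput claim is trivial and the cost bound below suffices. Take grid values $\theta'\in[\theta,(1+\xi)\theta]$ and $B'\in[B,(1+\xi)B]$. The weights remain admissible for $\theta'$, and the rewards do not decrease. So

$$U(\theta',w)\ge U(\theta,w)/(1+\xi)\ge U(\theta,w)-\xi R.$$

Apply (4) to $(\theta',B')$. The scaling in Line 5 loses at most another $\xi R$ of throughput, and it brings the cost to at most $B$. ∎

### B. Proof of Thm. 1

We reduce from the following problem, which is NP-hard for some constant $\gamma_0>0$ [13]. The input is a 3CNF formula $F$ in which each variable occurs in five clauses. In the *yes case*, $F$ is satisfiable. In the *no case*, every assignment satisfies at most a $1-\gamma_0$ fraction of the clauses.

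The network is a chain of stages. Each stage admits one unit of new traffic, whose slack is a constant factor smaller than in the previous stage. In the yes case, old and new traffic can avoid each other. In the no case, old traffic congests almost all routes of the new traffic. Encoding conflicts by shared links goes back to [14]. The difficulty here is that all traffic forms one commodity, so it can switch routes at every shared link.

We first amplify the gap with expander walks [15], in a way related to the fortification of [16].

**Lemma 3:** There is a constant integer $Q_0$ such that, for each $k\ge1$, we can construct the following graph in time polynomial in $|F|$ and $2^k$. Its vertices are divided into $N$ groups, some possibly empty. Group sizes and degrees are at most $Q_0^k$. Moreover:

(a) in the yes case, some independent set contains one vertex from every group;

(b) in the no case, any two vertex sets that each meet at least $4^{-k-1}N$ groups are joined by an edge.

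*Proof:* By taking disjoint copies of $F$, make the number of clauses a perfect square. Place on the clauses the explicit 8-regular Margulis–Gabber–Galil expander. Its non-trivial normalized eigenvalues are at most a constant $\lambda_0<1$ in absolute value [17].

The fraction of $\ell$-vertex walks that stay inside a set of density at most $\mu$ is at most $(\mu+\lambda_0(1-\mu))^{\ell-1}$ [15]. Choose $\ell=O(k)$ so that this is below $4^{-k-1}$ for $\mu=1-\gamma_0/2$.

Create one group for each walk. Its vertices are the assignments to the variables of the walk's clauses that satisfy all these clauses. Join two vertices if they disagree on a variable. Groups have size at most $8^\ell$, and degrees are at most $15\ell^28^{2\ell}$. Both bounds are $2^{O(k)}$. The restrictions of a satisfying assignment give (a).

For (b), the walks met by each set cover more than a $1-\gamma_0/2$ fraction of the clauses. So more than a $1-\gamma_0$ fraction are covered by both. If no edge joined the two sets, each variable of these clauses would receive the same value from all vertices of the two sets that assign it. These values would satisfy all the doubly covered clauses, a contradiction. ∎

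**Cells.** A *limiter of size $u$* is a link with delay $3\big((x-u)_+/u\big)^2$. It has zero delay up to load $u$. In any flow with $\mathcal M(f)\le2$, its load is at most $2u$.

Put $T=16Q_0^2$. A *level-$k$ cell of scale $\sigma$* is built from the graph of Lem. 3, with $Q=Q_0^k$ and $u=T^{-k}/N$. It has four terminals: a trunk input, a trunk output, a strand input, and a strand output. Its links are as follows.

- Each group has a trunk fork, fed from the trunk input by a limiter of size $2^k/N$. It also has a strand fork, fed from the strand input by a limiter of size $u$.
- Each ordered pair $(a,a')$ of adjacent vertices has a *crossing*. This is a link with two endpoints of its own and delay $3\sigma\big((x-u)_+/u\big)^2$.
- The *trunk* of a vertex $a$ runs from the trunk fork of its group, through all crossings $(a,\cdot)$ in any order, to the trunk output. Its private connecting links, before, between, and after the crossings, have constant delay $3\sigma$.
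- The *strand* of a vertex $a'$ runs likewise from the strand fork of its group, through all crossings $(\cdot,a')$, to the strand output. Its private connecting links are limiters of size $u$.

Call a path *fast* in the cell if it enters at the strand input and incurs delay at most $2\sigma$ in the cell. A fast path cannot use a connecting link of a trunk. It therefore follows a single strand to the strand output.

**Lemma 4:** (a) In the yes case, the cell can carry rate $T^{-k}$ between its strand terminals with zero delay. At the same time, it can carry any rate up to $2^k$ between its trunk terminals with delay at most $9\sigma(4Q_0T^2)^k$.

(b) In the no case, suppose that every limiter carries at most twice its size, and that rate at least $2^{-k}$ enters the trunk input. Then the fast paths carry at most $\frac12(4T)^{-k}$ in total.

*Proof:* (a) Split both rates evenly over the trunks and the strands of the independent set. No crossing carries both kinds of traffic. Each used strand has load $u$, and hence zero delay. Each used trunk has delay at most $3\sigma(Q+1)+3\sigma Q(2T)^{2k}\le9\sigma(4Q_0T^2)^k$.

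(b) The trunk forks that receive at least $2^{-k}/(2N)$ each receive at least $2^{-k}/2$ together. No fork receives more than $2^{k+1}/N$, so there are at least $4^{-k-1}N$ such forks. From each of them, choose a trunk whose first link carries at least

$$\frac{2^{-k}}{2NQ}\ge\frac{4\cdot16^{-k}}{NQ}=4Qu.$$

Let $A$ be the set of the corresponding vertices.

At most $2u$ can leave a trunk after each of its at most $Q$ crossings. Hence every crossing on a chosen trunk has load at least $2u$, and delay at least $3\sigma$. So the vertices whose strands carry fast paths have no neighbor in $A$. By Lem. 3(b), they meet fewer than $4^{-k-1}N$ groups. Each group admits at most $2u$, which gives the bound. ∎

**The network.** Let $K\ge1$, $J=2^K$, $\Lambda=72Q_0T^3$, and $\sigma_i=\Lambda^{-i}$. Set $D=1$ and $R=J$. There are hubs $v_0,\dots,v_J$, with $t=v_J$. Stage $i\in\{1,\dots,J\}$ is arranged as a complete ordered $T$-ary tree of depth $K$.

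- The root is a node, reached from $s$ by a link of constant delay $1-\sigma_i$. Every position at depth $k\ge1$ holds a level-$k$ cell of scale $\sigma_i$.
- The root feeds the strand inputs of its children, and so does the strand output of every non-leaf cell. The strand outputs of the leaves feed a *collector*, which is joined to $v_i$ by a limiter of size 1.
- *Lane $k$*, for $1\le k\le K$, leaves $v_{i-1}$ through a limiter called its *gate*. It passes through the trunk terminals of all depth-$k$ cells from left to right, and ends at $v_i$. The gate has size 1 if $k<K$, and size $J$ if $k=K$.

Unspecified delays are zero, and parallel links can be subdivided with zero-delay links. The gate of lane $k$ has constant cost $2^{-k}$, and every other link has constant cost $1/|E|$. All functions satisfy the assumptions of Sec. II. The instance is constructed in time polynomial in $|F|$ and $J$.

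**Lemma 5:** (a) In the yes case, the instance is feasible and $\mathsf{OPT}\le3J$.

(b) In the no case, every flow with $\mathcal M(f)\le1+\sigma_J$ and $|f|>8$ satisfies

$$2^{(|f|-7)/2}\le\min\{\mathcal C(f),\,4J\}.$$

*Proof:* (a) Send one unit into the root of each stage $i$, and split it evenly down the tree. In stage $i+j$, route this unit along lane $\min\{j,K\}$. Then every limiter is within its size, and Lem. 4(a) applies in every cell.

Lane $k$ of stage $i$ has $T^k$ cells, so its delay is at most $9\sigma_i(4Q_0T^3)^k\le\sigma_i(\Lambda/2)^k$. The unit admitted at stage $i$ thus has delay at most

$$1-\sigma_i+\sum_{j\ge1}\sigma_{i+j}(\Lambda/2)^j\le1.$$

Each path pays at most $\sum_{k<K}2^{-k}+J2^{-K}\le2$ at gates, and at most 1 elsewhere.

(b) Since $\mathcal M(f)\le2$, every limiter carries at most twice its size. Let $a_i$ be the rate entering the root of stage $i$. This traffic has at most $\sigma_i+\sigma_J\le2\sigma_i$ of delay left. It is therefore fast along a root-to-leaf chain of cells and reaches the collector. In particular, $a_i\le2$.

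The rate through $v_i$ is $X_i=a_1+\dots+a_i$. Let $q_i$ be the cost paid at the gates of stage $i$. We claim that

$$X_{i-1}\ge4\quad\Longrightarrow\quad a_i\le2^{-(X_{i-1}-3)/2}\,q_i+J^{-2}. \tag{8}$$

Let $y_1,\dots,y_K$ be the gate loads of stage $i$. They sum to $X_{i-1}$. Let $k^*$ be the largest index with $\sum_{k\ge k^*}y_k\ge3$.

Fix a root-to-leaf chain of cells $z_1,\dots,z_K$. Let $\Omega$ consist of the cells at each depth $k\ge k^*$ that lie strictly to the left of $z_k$. Children of cells in $\Omega$ are in $\Omega$. So traffic can leave $\Omega$ only through the collector or through the trunk input of some $z_k$ with $k\ge k^*$.

Traffic using a gate $k\ge k^*$ enters either $\Omega$ or the trunk input of $z_k$. The collector carries at most 2. Hence the trunk inputs of $z_{k^*},\dots,z_K$ receive at least 1 in total, and some $z_k$ with $k\ge k^*$ receives at least $2^{-k}$.

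Thus every chain contains a cell of depth at least $k^*$ to which Lem. 4(b) applies. There are $T^k$ cells at depth $k$, so

$$a_i\le\sum_{k\ge k^*}T^k\cdot\tfrac12(4T)^{-k}\le4^{-k^*}.$$

If $k^*=K$, this bound equals $J^{-2}$. Otherwise, the maximality of $k^*$ gives $y_1+\dots+y_{k^*}>X_{i-1}-3\ge1$. Each of these loads is at most 2, so $k^*>(X_{i-1}-3)/2$. Each of these gates costs at least $2^{-k^*}$ per unit, so $q_i\ge2^{-k^*}$. Then $a_i\le2^{-k^*}q_i$, and (8) follows.

Now put $X=|f|=X_J>8$ and $q=\sum_iq_i$. Let $i_0$ be the first index with $X_{i_0}\ge X-4$. Then $X_{i_0}<X-2$. Summing (8) over $i>i_0$ gives

$$2<\sum_{i>i_0}a_i\le2^{-(X-7)/2}\,q+1/J.$$

Hence $q\ge2^{(X-7)/2}$. Finally, $q\le\mathcal C(f)$, and each stage has $q_i\le\sum_{k<K}2\cdot2^{-k}+2J2^{-K}\le4$. ∎

**Proof of Thm. 1.** In the no case, Lem. 5(b) has two consequences for any flow with $\mathcal M(f)\le1+\sigma_J$. First, $|f|\le11+2\log_2J$. Second, if also $\mathcal C(f)\le3\kappa|f|$, then $|f|\le8$ or $2^{(|f|-7)/2}\le3\kappa|f|$, so that $|f|=O(\ln(2\kappa))$.

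For (i) and (ii), let $J$ be the largest power of two with $\Lambda^{-J}\ge\eta$. For small $\eta_0$, we have $J\ge2$ and $R=J=\Theta(\ln(1/\eta))$. Run the supposed algorithm on our instance for its polynomial time bound. In the yes case, with $c_1$ large enough, it returns a flow of maximum delay at most $1+\sigma_J$ that violates the first or the second consequence, respectively. For (ii), this uses $\mathsf{OPT}/R\le3$. In the no case, no such flow exists. Checking the output therefore distinguishes the two cases.

For (iii), let $J$ be the least power of two that is at least $|F|$. The instance still has polynomial size, and $|E|\le J^c$ for a constant $c$. With $c_2=1/(2c)$, the promised throughput is at least $\sqrt J$. This exceeds $11+2\log_2J$ for all large $J$, and the same test applies. ∎
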